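\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}

\newcommand{\acai}{A\c{C}AI}
\newcommand{\DepRound}{\textnormal{\textsc{DepRound}}}
\newcommand{\Round}{\textnormal{\textsc{CoupledRounding}}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\x}{\vec{x}}
\newcommand{\y}{\vec{y}}
\newcommand{\g}{\vec{g}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\convX}{\mathrm{conv}(\mathcal{X})}
\newcommand{\Reg}{\psi\textnormal{-Regret}_T}
\newcommand{\ds}{\,\mathrm{d}s}

\begin{document}
\title{A Short Regret Analysis of\\ Ascent Similarity Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
A similarity cache answers a $k$-nearest neighbor query with a mix of local and remote objects. Si~Salem, Neglia, and Carra showed that their policy \acai{} has sublinear $(1-1/e)$-regret on every request sequence, even when the cache is refreshed only periodically. In this paper we give a short, self-contained proof of their theorem, with the same learning rate and constant and for both rounding schemes. It uses (i)~an integral over cost levels, (ii)~one invariant shared by the rounding schemes, and (iii)~the closed form of the update. The proof also removes the dissimilarity costs from the bound.
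\end{abstract}

\section{Introduction}
\label{sec:introduction}

A user of an image retrieval or recommendation service is often satisfied by objects that are close to the query without being the closest ones. An edge server can exploit this tolerance. It stores a small part of the catalog and contacts the remote repository only when the better answer is worth the transfer. What to store must then be learned from requests that may follow no statistical pattern.

The policy \acai{} of Si~Salem, Neglia, and Carra~\cite{acai} learns a fractional cache state by mirror ascent and rounds it at random. Their main result~\cite[Theorem~IV.3]{acai} is that \acai{} collects a fraction $1-1/e$ of the gain of the best static cache, up to an explicit sublinear term. Its proof goes through seven lemmas, a two-sided comparison with an auxiliary function, a subdifferential computation, and a bound on the movement of the state. It also imports three lemmas from~\cite{idn} and the general mirror descent theorem~\cite[Theorem~4.2]{bubeck}.

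In this paper, we show that three elementary lemmas suffice. Our contributions are the following:
\begin{itemize}
\item We prove the theorem at full strength and from first principles. Nothing is imported beyond textbook facts such as the inequalities of Jensen and Bernoulli.
\item We treat the two rounding schemes with one invariant, which does not need the objects to be cached independently.
\item We show that the regret bound depends on the costs only through the retrieval cost, and that its factor $h$ (the cache size) can be replaced by $\sqrt{2kh}$.
\end{itemize}

\noindent
We recall the model in Sec.~\ref{sec:model} and discuss earlier work in Sec.~\ref{sec:background}. Sec.~\ref{sec:analysis} describes the policy and states the guarantees, and Table~\ref{tab:notation} lists the notation. Complete proofs are in the Supplementary material that follows the references.

\section{Similarity Caches}
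\label{sec:model}

A server holds a catalog $\Ncal\triangleq\{1,\dots,N\}$, and each request $r$ must be answered with $k\le N$ distinct objects. A cache state is a vector $\x\in\{0,1\}^N$, where $x_i=1$ when object $i$ is stored locally. Including $i$ in the answer costs
\begin{align}
c_d(r,i)+c_f(1-x_i),
\label{eq:cost}
\end{align}
where $c_d(r,i)\ge0$ is the \emph{dissimilarity cost} and $c_f>0$ is the \emph{retrieval cost}. As in the analysis of~\cite{acai}, the $k$ cheapest objects are served. The service cost $C(r,\x)$ is thus the sum of the $k$ smallest values in~\eqref{eq:cost}, and the \emph{caching gain} is
\begin{align}
G(r,\x)\triangleq C(r,\vec 0)-C(r,\x).
\label{eq:gain}
\end{align}

The cache capacity is an integer $h$ with $1\le h<N$.\footnote{For $h=N$ the whole catalog is always stored and there is nothing to prove.} Writing $\vec v(S)\triangleq\sum_{i\in S}v_i$, the valid states and their convex hull are
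\begin{align*}
\mathcal X&\triangleq\{\x\in\{0,1\}^N:\x(\Ncal)=h\},\\
\convX&=\{\y\in[0,1]^N:\y(\Ncal)=h\}.
\end{align*}

\begin{table}[t]
\caption{Notation Summary}
\label{tab:notation}
\centering
\footnotesize
\begin{tabular}{|ll|}
\hline
& \textbf{Conventions}\\
\hline
$p^+$ & $\max\{p,0\}$\\
$\vec v(S)$ & Sum of the components of $\vec v$ indexed by $S$\\
$\psi$ & $1-1/e$\\
\hline
& \textbf{Model}\\
\hline
$N$ / $h$ / $k$ & Size of the catalog / cache / answer\\
$c_d(r,i)$ / $c_f$ & Dissimilarity cost / Retrieval cost\\
$S_s$ / $b_s$ & Useful objects / Open places at cost level $s$\\
\hline
& \textbf{Policy}\\
\hline
$\x_t$ / $\y_t$ & Physical / Fractional state at slot $t$\\
$\eta$ / $M$ & Learning rate / Freezing period\\
$\tau(t)$ & Slot of the fractional state that $\x_t$ rounds\\
\hline
\end{tabular}
\end{table}

\section{Other Relevant Background}
\label{sec:background}

\noindent{\bf Relaxation and rounding.}
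Comparing a truncated sum with one minus a product, at the price of a factor $1-1/e$, goes back to Goemans and Williamson~\cite{gw}. The curvature of such products when mass is exchanged between two coordinates underlies pipage rounding~\cite{pipage} and dependent rounding~\cite{srinivasan}. We use both ideas, as do~\cite{acai,idn}. After~\cite{acai}, the closest work is that of Si~Salem et al.~\cite{raoco}, who reduce the online maximization of weighted threshold potentials, including similarity caching gains, to online convex optimization. Their reduction takes as inputs a regret theorem and a negatively correlated rounding. It rounds afresh at every slot, so as stated it covers neither frozen states nor the coupled rounding of~\cite{acai}.

\vspace{1mm}
\noindent{\bf Multiplicative updates.}
Regret analysis was applied to caching in~\cite{paschos} with gradient descent and in~\cite{omdcache} with mirror descent. The entropic projection onto $\convX$ is known to rescale and cap the weights~\cite{capping,omdcache}. Crediting a learner with its \emph{next} state and paying separately for its movement is also classical~\cite{beck,kalai}. Bounds relative to the comparator's total loss are proved for linear losses in~\cite{koolen}. Harvey et al.~\cite{harvey} use such first-order bounds to obtain a square-root dependence on the capacity for submodular gains, with a different algorithm. Our Proposition~\ref{prop:multiplicative} is a bound of this kind for \acai.

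We keep the overall plan of~\cite{acai} (relax, learn, round) and shorten each step. Integrating over cost levels replaces the summation by parts over a sorted, doubled catalog, and it exhibits the subgradient and its bound at once. Working with a class of products that is closed under coupled rounding replaces the auxiliary function and the imported lemmas. Finally, applying $1+a\le e^a$ to the explicit update replaces strong convexity, dual norms, the Pythagorean inequality, and the mirror descent theorem. The same estimate pays for freezing, so no decomposition into blocks is needed.

\section{\acai{} Analysis}
\label{sec:analysis}

\subsection{Cost Levels and Caching Gain}

Fix a request $r$ and let $d_i\triangleq c_d(r,i)$. For a cost level $s\ge0$, define
\begin{align*}
n_s&\triangleq|\{i:d_i+c_f\le s\}|,\qquad b_s\triangleq(k-n_s)^+,\\
S_s&\triangleq\{i:d_i\le s<d_i+c_f\}.
\end{align*}
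The server alone offers $n_s$ objects at cost at most $s$, which leaves $b_s$ places of the answer open. The objects of $S_s$ can fill these places, but only if they are cached. Accordingly (Lemma~\ref{lem:gain}), every integral state $\y$ satisfies
\begin{align}
G(r,\y)=\int_0^\infty\min\{b_s,\y(S_s)\}\ds .
\label{eq:levels}
\end{align}
We use~\eqref{eq:levels} to define the gain on all of $[0,1]^N$, and we let $\g(r,\y)$ be the vector with components
\begin{align}
g_i(r,\y)\triangleq\int_{d_i}^{d_i+c_f}\mathbf 1_{\{\y(S_s)\le b_s\}}\ds\;\in[0,c_f].
\label{eq:subgradient}
\end{align}
These are the fractional gain and the subgradient of~\cite{acai} in a different notation (Supplementary material, Sec.~\ref{sup:gain}).

\subsection{Cache Updates}

The fractional state starts at $\y_1=(h/N,\dots,h/N)$. After request $r_t$, the policy computes $\g_t\triangleq\g(r_t,\y_t)$ and takes a mirror ascent step with the negative entropy map and learning rate $\eta$. That is, it sets $z_i=y_{t,i}e^{\eta g_{t,i}}$ and lets $\y_{t+1}$ minimize
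\begin{align}
\sum_{i\in\Ncal}\Big(v_i\log\frac{v_i}{z_i}-v_i+z_i\Big)
\label{eq:projection}
\end{align}
over the vectors $\vec v\in\convX$ with positive components. Once the requests are fixed, the sequence $(\y_t)$ is deterministic.

\subsection{Rounding the Fractional State}

The procedure \DepRound~\cite{srinivasan,byrka} takes $\vec v\in\convX$ and repeatedly replaces two fractional components $(v_i,v_j)$ by $(v_i+\xi,v_j-\xi)$. Here $\xi$ is one of the two extreme values that keep both components in $[0,1]$, drawn so that its conditional mean is zero. Each step makes a component integral, so a point of $\mathcal X$ is reached within $N$ steps.

The policy sets $\x_1=\DepRound(\y_1)$ and then follows one of two schemes.

\vspace{1mm}
\noindent\textbf{Dependent rounding with freezing period $M$.}
If $M$ divides $t$, then $\x_{t+1}=\DepRound(\y_{t+1})$. Otherwise, $\x_{t+1}=\x_t$. We put $\tau(t)\triangleq1+M\lfloor(t-1)/M\rfloor$.

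\vspace{1mm}
\noindent\textbf{Coupled rounding.}
The scheme \Round{} tosses a fresh independent coin for each object $i$. If $y_{t+1,i}\le y_{t,i}$, an absent object stays absent, and a stored one stays with probability $y_{t+1,i}/y_{t,i}$. If $y_{t+1,i}>y_{t,i}$, a stored object stays, and an absent one stays absent with probability $(1-y_{t+1,i})/(1-y_{t,i})$. The capacity is then met only in expectation. We put $\tau(t)\triangleq t$, and $M$ may be any positive integer.

\vspace{1mm}
Under both schemes, $0\le t-\tau(t)\le M-1$.

\subsection{Theoretical Guarantees}

Let $\psi\triangleq1-1/e$. Given requests $r_1,\dots,r_T$, write $G_t\triangleq G(r_t,\cdot\,)$ and let $\x_*$ maximize $\sum_tG_t$ over $\mathcal X$. The $\psi$-regret is
\begin{align*}
\Reg\triangleq\sup_{r_1,\dots,r_T}\sum_{t=1}^T\big(\psi\, G_t(\x_*)-\E[G_t(\x_t)]\big),
\end{align*}
where the expectation is over the rounding. The second part of the next statement is~\cite[Theorem~IV.3]{acai}.

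\begin{theorem}
\label{thm:main}
For all integers $T,M\ge1$, every $\eta>0$, and either rounding scheme,
\begin{align}
\Reg\le\psi h\left(\frac{\log(N/h)}{\eta}+\frac{\eta c_f^2MT}{2}\right).
\label{eq:general}
\end{align}
In particular, let $c_d^k$ bound the $k$-th smallest dissimilarity cost of every request, and put $L\triangleq c_d^k+c_f$ and $T_M\triangleq T+(M-1)(T+M)$. The learning rate $\eta=\frac1L\sqrt{2\log(N/h)/T_M}$ gives
\begin{align}
\Reg\le\psi Lh\sqrt{2\log(N/h)\,T_M},
\label{eq:original}
\end{align}
which is sublinear in $T$ if $M=\Theta(T^\beta)$ with $\beta\in[0,1)$.
\end{theorem}

\noindent\emph{Proof outline.}
Rounding keeps a fraction $\psi$ of the gain at each cost level. A learner allowed to play $\y_{t+1}$ against the linear gain $\g_t$ would have total regret at most $h\log(N/h)/\eta$. The cache lags at most $M$ updates behind $\y_{t+1}$, and each update is worth at most $\eta c_f^2h/2$. The complete proof is in Supplementary material, Sec.~\ref{sup:main}.

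\vspace{1mm}
Optimizing $\eta$ in~\eqref{eq:general} gives $\psi c_fh\sqrt{2\log(N/h)MT}$, so the dissimilarity costs need not be bounded at all. The same lemmas yield a further bound, which is smaller when $h>2k$.

\begin{proposition}
\label{prop:multiplicative}
For either rounding scheme, the learning rate $\eta=\frac1{c_f}\sqrt{h\log(N/h)/(kMT)}$ gives
\begin{align*}
\Reg\le2\psi c_f\sqrt{kh\log(N/h)\,MT}.
\end{align*}
\end{proposition}
This is proved in Supplementary material, Sec.~\ref{sup:multiplicative}, and plays no part in Theorem~\ref{thm:main}.

Both results extend to retrieval costs $c_f(r,i)\in[0,c_f]$ that vary with the request and the object. One replaces $d_i+c_f$ by $d_i+c_f(r,i)$ in $n_s$, $S_s$, and~\eqref{eq:subgradient}, and the proofs are unchanged.

\section{Conclusion}

The regret guarantee of \acai{} follows from a count at each cost level, one rounding invariant, and a direct look at a single update. In this view the price of learning and the price of freezing have the same origin, namely the lag behind the next fractional state. The analysis also shows that the learning rate can be set without knowing the scale of the dissimilarities.

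\newpage
\onecolumn
\begin{center}
{\Large Supplementary Material}\\[2mm]
{\LARGE A Short Regret Analysis of Ascent Similarity Caching}
\end{center}
\setcounter{section}{0}

\section{Integral Expression of the Gain Function}
\label{sup:gain}

\begin{lemma}
\label{lem:gain}
Eqs.~\eqref{eq:gain} and~\eqref{eq:levels} agree on $\{0,1\}^N$. Moreover, for all $\vec v,\y\in[0,1]^N$,
\begin{align}
G(r,\vec v)-G(r,\y)\le\g(r,\y)\cdot(\vec v-\y).
\label{eq:tangent}
\end{align}
\end{lemma}
\begin{proof}
In an integral state $\x$, exactly $n_s+\x(S_s)$ objects cost at most $s$. Among the $k$ cheapest objects, the number that cost more than $s$ is therefore
\begin{align*}
(k-n_s-\x(S_s))^+=b_s-\min\{b_s,\x(S_s)\}.
\end{align*}
The integral of this number over $s\ge0$ is $C(r,\x)$. Subtracting it from the same integral for $\x=\vec0$ gives~\eqref{eq:levels}.

The difference $\min\{b_s,\vec v(S_s)\}-\min\{b_s,\y(S_s)\}$ is at most $\sum_{i\in S_s}(v_i-y_i)$ if $\y(S_s)\le b_s$, and at most $0$ otherwise. Integrating over $s$ gives~\eqref{eq:tangent}.
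\end{proof}

\noindent\textbf{Translation of notation.}
This paragraph only confirms that the policy we analyze is that of~\cite{acai}. There, the local costs $d_i$, with weights $y_i$, and the remote costs $d_i+c_f$, with weights $1-y_i$, are sorted into a list $\gamma_1\le\dots\le\gamma_{2N}$. Let the first $j$ entries have total weight $W_j$ and include $\sigma_j$ remote ones. The gain in~\cite[Eq.~(7)]{acai} is $\sum_{j:\sigma_j<k}(\gamma_{j+1}-\gamma_j)\min\{k-\sigma_j,W_j-\sigma_j\}$. Component $i$ of the subgradient in~\cite[Supplementary material, Sec.~V]{acai} is the (telescoping) sum of $\gamma_{j+1}-\gamma_j$ over those $j$ with $\sigma_j<k$ and $W_j\le k$ for which the first $j$ entries include the local entry of $i$ but not the remote one. For $s\in[\gamma_j,\gamma_{j+1})$ we have $\sigma_j=n_s$ and $W_j-\sigma_j=\y(S_s)$, and the condition on $i$ reads $i\in S_s$. Levels with $s<\gamma_1$ or $b_s=0$ contribute nothing to~\eqref{eq:levels}, and nothing to~\eqref{eq:subgradient} when $\y$ is positive, as every $\y_t$ is. The two sums are thus the integrals~\eqref{eq:levels} and~\eqref{eq:subgradient}.

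\section{Bound on the Rounded Gain}
\label{sup:rounding}

From now on the request sequence is fixed.

\begin{lemma}
\label{lem:rounding}
Under either rounding scheme, $\E[G_t(\x_t)]\ge\psi\,G_t(\y_{\tau(t)})$ for every $t$.
\end{lemma}
\begin{proof}
Call $P(\vec v)=\prod_{i\in\Ncal}f_i(v_i)$ a \emph{test product} if each $f_i:[0,1]\to[0,\infty)$ is affine and nonincreasing. We claim that
\begin{align}
\E[P(\x_t)]\le P(\y_{\tau(t)})\qquad\text{for every test product }P.
\label{eq:invariant}
\end{align}
Along a move $(v_i+\xi,v_j-\xi)$, the two factors that change have slopes of opposite signs (or zero), and the others are nonnegative constants. Hence $P$ is concave in $\xi$, and a step of \DepRound{} cannot increase its expectation. This proves~\eqref{eq:invariant} for the first scheme, and for $t=1$ in the second.

Under \Round, the components of $\x_{t+1}$ are independent given $\x_t$, with conditional means $\varphi_i(x_{t,i})$, where
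\begin{align*}
\varphi_i(v)=\frac{y_{t+1,i}}{y_{t,i}}\,v\quad\text{if }y_{t+1,i}\le y_{t,i},
\qquad
\varphi_i(v)=1-\frac{1-y_{t+1,i}}{1-y_{t,i}}\,(1-v)\quad\text{otherwise}.
\end{align*}
Each $\varphi_i$ is an affine nondecreasing map of $[0,1]$ into itself that sends $y_{t,i}$ to $y_{t+1,i}$. So $Q(\vec v)\triangleq\prod_if_i(\varphi_i(v_i))$ is again a test product, and by induction $\E[P(\x_{t+1})]=\E[Q(\x_t)]\le Q(\y_t)=P(\y_{t+1})$. The claim follows.

Now let $S\subseteq\Ncal$, let $b\ge1$, and write $\y=\y_{\tau(t)}$. Then
\begin{align*}
\E\left[\min\left\{1,\frac{\x_t(S)}b\right\}\right]
\ge1-\E\left[\prod_{i\in S}\Big(1-\frac{x_{t,i}}b\Big)\right]
\stackrel{\eqref{eq:invariant}}{\ge}1-\prod_{i\in S}\Big(1-\frac{y_i}b\Big)
\ge1-e^{-\y(S)/b}
\ge\psi\min\left\{1,\frac{\y(S)}b\right\}.
\end{align*}
The first inequality holds because the product is nonnegative and, by Bernoulli's inequality, at least $1-\x_t(S)/b$. The last holds because $1-e^{-p}$ is concave and increasing, with values $0$ and $\psi$ at $p=0$ and $p=1$. Multiply by $b$, take $(b,S)=(b_s,S_s)$, and integrate over the levels at which the integer $b_s$ is nonzero.
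\end{proof}

\noindent\textbf{Remark.}
For \Round, the proof of~\cite[Lemma~5]{acai} treats the components of $\x_t$ as independent. This is justified when $\x_1$ is drawn by independent coins, but Algorithm~1 of~\cite{acai} draws it by \DepRound. The argument above covers both choices, since independent coins give equality in~\eqref{eq:invariant} at $t=1$.

\section{Bounds on a Single Update}
\label{sup:update}

\begin{lemma}
\label{lem:update}
For every $t$, every $\vec u\in\convX$, and every $\vec q\in[0,c_f]^N$,
\begin{align}
\g_t\cdot(\vec u-\y_{t+1})&\le\frac1\eta\sum_{i\in\Ncal}u_i\log\frac{y_{t+1,i}}{y_{t,i}},
\label{eq:progress}\\
\vec q\cdot(\y_{t+1}-\y_t)&\le\frac{\eta c_f^2h}2 .
\label{eq:movement}
\end{align}
\end{lemma}
\begin{proof}
Write $\y=\y_t$, $\g=\g_t$, and $\varepsilon=\eta c_f$. Since $y_i\le z_i\le e^\varepsilon y_i$, the numbers $w_i\triangleq\min\{1,e^{-\lambda}z_i\}$ have sum at least $h$ for $\lambda=0$ and at most $h$ for $\lambda=\varepsilon$. Choose $\lambda\in[0,\varepsilon]$ so that the sum is $h$. Then $\log(z_i/w_i)=\lambda+\mu_i$, where $\mu_i\ge0$, and $\mu_i=0$ unless $w_i=1$. For every $\vec u\in\convX$ we get
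\begin{align}
\sum_i(u_i-w_i)\log\frac{z_i}{w_i}=\sum_i\mu_i(u_i-1)\le0 .
\label{eq:optimality}
\end{align}
The strictly convex function~\eqref{eq:projection} has partial derivatives $\log(w_i/z_i)$ at $\vec w$, so~\eqref{eq:optimality} says that $\vec w$ is its minimizer $\y_{t+1}$.

Let $a_i\triangleq\log(w_i/y_i)=\min\{-\log y_i,\ \eta g_i-\lambda\}$. This formula, and the inequality $1+a\le e^a$ at $a=\pm a_i$, give
\begin{align}
-\lambda\le a_i\le\varepsilon-\lambda
\qquad\text{and}\qquad
y_ia_i\le w_i-y_i\le w_ia_i .
\label{eq:ratio}
\end{align}
Summing the last inequality over $i$ shows that $\vec a\cdot\vec w\ge0$. As $\log(z_i/w_i)=\eta g_i-a_i$, Eq.~\eqref{eq:optimality} yields $\eta\,\g\cdot(\vec u-\vec w)\le\vec a\cdot(\vec u-\vec w)\le\vec a\cdot\vec u$, which is~\eqref{eq:progress}.

By~\eqref{eq:ratio}, the mass gained, $\sum_i(w_i-y_i)^+$, is at most $(\varepsilon-\lambda)h$, and the mass lost, $\sum_i(y_i-w_i)^+$, is at most $\lambda h$. The two masses are equal, so each is at most $\varepsilon h/2$. Since $\vec q\cdot(\vec w-\y)\le c_f\sum_i(w_i-y_i)^+$, we obtain~\eqref{eq:movement}.
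\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{sup:main}

\begin{proof}
Fix $t$ and put $\tau=\tau(t)$ and $\vec q=\g(r_t,\y_\tau)$. Applying~\eqref{eq:tangent} at $\y_t$ and at $\y_\tau$ gives
\begin{align*}
G_t(\x_*)-G_t(\y_\tau)
&\le\g_t\cdot(\x_*-\y_t)+\vec q\cdot(\y_t-\y_\tau)\\
&=\g_t\cdot(\x_*-\y_{t+1})+\g_t\cdot(\y_{t+1}-\y_t)+\sum_{j=\tau}^{t-1}\vec q\cdot(\y_{j+1}-\y_j)\\
&\le\g_t\cdot(\x_*-\y_{t+1})+M\,\frac{\eta c_f^2h}2 ,
\end{align*}
where we used~\eqref{eq:movement} for each of the $1+t-\tau\le M$ increments. By~\eqref{eq:progress}, the remaining terms are bounded by a telescoping sum:
\begin{align}
\sum_{t=1}^T\g_t\cdot(\x_*-\y_{t+1})\le\frac1\eta\sum_ix_{*,i}\log\frac{y_{T+1,i}}{h/N}\le\frac{h\log(N/h)}\eta .
\label{eq:telescope}
\end{align}
Summing over $t$, multiplying by $\psi$, and applying Lemma~\ref{lem:rounding} proves~\eqref{eq:general}.

Finally, $c_f\le L$ and $MT\le MT+M(M-1)=T_M$. For the stated learning rate, each of the two terms in parentheses in~\eqref{eq:general} is therefore at most $L\sqrt{\log(N/h)\,T_M/2}$, which proves~\eqref{eq:original}. If $M=\Theta(T^\beta)$ with $\beta\in[0,1)$, this bound is $\mathcal O(T^{(1+\beta)/2})=o(T)$.
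\end{proof}

\section{Proof of Proposition~\ref{prop:multiplicative}}
\label{sup:multiplicative}

\begin{proof}
Let $\varepsilon=\eta c_f$. By~\eqref{eq:ratio}, $\y_{j+1}\le e^\varepsilon\y_j$ componentwise for every $j$, so~\eqref{eq:levels} gives $G_t(\y_t)\le e^{(M-1)\varepsilon}G_t(\y_{\tau(t)})$. Taking $\vec v=\vec0$ in~\eqref{eq:tangent} gives $\g_t\cdot\y_t\le G_t(\y_t)$, and hence $\g_t\cdot(\y_{t+1}-\y_t)\le(e^\varepsilon-1)G_t(\y_t)$. Therefore
\begin{align*}
G_t(\x_*)\stackrel{\eqref{eq:tangent}}{\le}G_t(\y_t)+\g_t\cdot(\y_{t+1}-\y_t)+\g_t\cdot(\x_*-\y_{t+1})
\le e^{M\varepsilon}G_t(\y_{\tau(t)})+\g_t\cdot(\x_*-\y_{t+1}).
\end{align*}
Let $V\triangleq\sum_tG_t(\x_*)$. Summing over $t$ and using~\eqref{eq:telescope} and Lemma~\ref{lem:rounding}, we obtain
\begin{align*}
\sum_{t=1}^T\E[G_t(\x_t)]\ge\psi e^{-M\varepsilon}\left(V-\frac{h\log(N/h)}\eta\right)\ge\psi\left(V-M\varepsilon V-\frac{h\log(N/h)}\eta\right).
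\end{align*}
Caching lowers each cost in~\eqref{eq:cost} by at most $c_f$, so $V\le kc_fT$. The $\psi$-regret is thus at most $\psi\big(h\log(N/h)/\eta+\eta c_f^2kMT\big)$, and substituting the stated learning rate gives the claim.
\end{proof}

\end{document}
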